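# A smoothing-type method for linear programs: from √n to polylog n Newton systems per unit of total straight line complexity

Claude

*Autonomous unpublished manuscript*

**Summary.** We describe a smoothing-type method for linear programs that have a strictly feasible primal-dual point. Started near the central path and run in exact real arithmetic, it terminates with a strictly complementary solution. Cut the central path, separately for each index $i$, into pieces on which $x_i$ or $s_i$ is constant up to a prescribed factor polynomial in $n$. Let $P$ be the total number of pieces and $S$ the number of pieces of their common refinement. The method solves $O(\sqrt{SP}\,\log^{7/2}n)$ linear systems and needs $O(n^3)$ further operations per outer iteration. In particular, the factor $\sqrt n$ in the straight line complexity bound of Allamigeon, Dadush, Loho, Natura and Végh can be replaced by a power of $\log n$.

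*Mathematics Subject Classification:* 65K05, 90C05, 90C60

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $n\ge2$. We are concerned with the linear programs

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$

$$\max\ b^T\lambda\quad\text{s.t.}\quad A^T\lambda+s=c,\ s\ge0,\tag{2}$$

whose solutions are characterized by

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x_i\ge0,\ s_i\ge0,\ x_is_i=0\quad(i=1,\dots,n).\tag{3}$$

We assume throughout that the two linear equations have a solution with $x>0$ and $s>0$. Replacing $x_is_i=0$ by $x_is_i=\mu$, where $\mu=\tau^2>0$, then defines the central path $(x(\mu),s(\mu))$.

Smoothing-type methods write these perturbed conditions as equations and apply Newton's method without keeping the iterates positive. Engelke and Kanzow [9], building on Burke and Xu [3], gave such a method whose predictor lowers $\tau$ as far as possible at a fixed point. They proved quadratic convergence for sufficiently wide neighbourhoods, provided that the iterates tend to a strictly complementary solution. Their experiments suggested that smoothing could become an alternative to interior-point methods. Bounds of order $\sqrt n\log(1/\varepsilon)$ are now known for a smoothing Newton method; see Dai et al. [8], and Xu and Burke [16] for an earlier polynomial method with interior iterates.

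The strongest results on interior-point methods, however, do not involve $\varepsilon$. Following Vavasis and Ye [15], they bound the work for an exact solution by the shape of the central path. Let $x_i^{\max}(g)$ be the largest value of $x_i$ over the feasible points of (1) whose objective value is within $g$ of the optimum. This function is concave, nondecreasing and piecewise linear, and it is traced by a shadow vertex simplex path. Its *straight line complexity* $L_i$ is the least number of pieces of a continuous piecewise linear function between $x_i^{\max}/2$ and $x_i^{\max}$. Allamigeon et al. [2] solve (3), from a point near the central path, in

$$O\Big(\sqrt n\,\log n\,\sum_{i=1}^nL_i\Big)\tag{4}$$

iterations. This is the basis of the strongly polynomial algorithm for minimum-cost generalized flows [5, 6].

More recently, Dadush, Ma, Natura and Végh [7] showed that the trust-region method of Lan, Monteiro and Tsuchiya [12] is optimal, up to a constant, among methods confined to the $\ell_2$-neighbourhood. They also gave a wide-neighbourhood method, built on robust versions of $\sqrt n$-step path following, that passes one straight segment in about the time of a matrix multiplication.

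Both (4) and the wide-neighbourhood method allow for about $\sqrt n$ Newton steps at every bend of the path, even if only one variable takes part in it. We show that this is not necessary.

**Definition 1.1** Let $Q>1$ and $\mu_0>0$. A *$Q$-subdivision* consists of finite sets $Z_1,\dots,Z_n\subset(0,\mu_0)$ of *break points*, together with a label *primal* or *dual* for each interval into which $Z_i$ cuts $(0,\mu_0]$. On a primal interval of index $i$, any two values of $x_i(\mu)$ differ by a factor of at most $Q$. On a dual interval, the same holds for $s_i(\mu)$. We put

$$P:=\sum_{i=1}^n(|Z_i|+1),\qquad S:=|Z_1\cup\dots\cup Z_n|+1 .$$

Clearly $\max\{n,S\}\le P\le nS$. Subdivisions exist because the central path has a strictly complementary limit. Take $Q\ge20n$ polynomial in $n$, and suppose that a point near the central path at $\mu_0$ is given. Our main result is that, without knowing a subdivision, one can find a strictly complementary solution with

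$$O\big(\sqrt{SP}\,\log^{7/2}n\big)\tag{5}$$

linear systems. Two consequences are proved in Sect. 4.

- The bound (5) is $O(\log^{7/2}n\sum_iL_i)$, which improves (4) by almost $\sqrt n$.
- It is also $O(\sqrt n\,T\log^{7/2}n)$ if some polygonal curve with $T$ segments traverses the wide neighbourhood.

To our knowledge, neither (5) nor its first consequence was known for any interior-point or smoothing-type method. The gain is in the number of linear systems; we claim no improvement on the arithmetic bound of [7].

The proof has two main ingredients. The first is a potential that is monotone along the central path for every partition of the indices, and whose total decrease is at most $P\log Q$. The second is a long non-interior step. We lower $\tau$ by an arbitrarily large factor and then return to the path. Between break points, the return costs about the square root of the potential decrease that was skipped.

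Section 2 develops the algorithm, and Sect. 3 proves (5). Section 4 contains the consequences and an example. Some final comments follow in Sect. 5.

Products, quotients, roots and logarithms of vectors are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For a partition $(B,N)$ of the indices we write $x=(x_B,x_N)$. All constants in $O(\cdot)$ are absolute. We use exact real arithmetic, including square roots. A *linear system* is a system with a matrix $ADA^T$, where $D$ is diagonal and positive definite.

## 2 Development of algorithm

Put $W:=\ker A$, $\mathcal X:=\{x\mid Ax=b\}$ and $\mathcal Y:=c+W^\perp$. All our points $w=(x,\lambda,s)$ satisfy the two linear equations in (3). For any two of them,

$$x^Ts'+x'^Ts=x^Ts+x'^Ts'.\tag{6}$$

We use the Chen–Harker–Kanzow–Smale function [4, 11, 14]

$$\theta(x,s,\tau):=x+s-\sqrt{(x-s)^2+4\tau^2e}.$$

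The *pair* of $(w,\tau)$ consists of $u:=x-\theta/2$ and $v:=s-\theta/2$. It satisfies

$$u>0,\qquad v>0,\qquad uv=\mu e,\qquad u-v=x-s,\qquad\text{where }\mu=\tau^2 .$$

Conversely, positive vectors with $uv=\mu e$ are the pair of exactly one point. Indeed, $x-s=u-v$ and the linear equations determine $w$ through one linear system. We may therefore specify points by their pairs.

For fixed $\tau$ and $h\in\mathbb R^n$, consider the equations

$$A^T\lambda+s=c,\qquad Ax=b,\qquad\theta(x,s,\tau)=2h.\tag{7}$$

A point solves (7) if and only if $u\in\mathcal X-h$ and $v\in\mathcal Y-h$. This says that its pair is the central point, with parameter $\mu$, of these shifted spaces. The central point is unique, and it exists if both spaces contain positive vectors. For $h=0$ it is $(x(\mu),s(\mu))$.

The derivatives of $\theta_i$ with respect to $x_i$ and $s_i$ are $2v_i/(u_i+v_i)$ and $2u_i/(u_i+v_i)$. Hence a full Newton step for (7) yields the unique $(x^+,s^+)\in\mathcal X\times\mathcal Y$ of the form

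$$x^+-h=u(e+d),\qquad s^+-h=v(e-d),\qquad d\in\mathbb R^n.\tag{8}$$

We call $\delta:=\|d\|$ the *decrement*. Unless stated otherwise, it refers to $h=0$. Let $\Pi$ be the orthogonal projector onto $\hat W:=\{g/u\mid g\in W\}$, and note that $\hat W^\perp=\{g/v\mid g\in W^\perp\}$. Splitting $d$ into $(I-\Pi)d$ and $\Pi d$ gives

$$\delta^2=\min\big\{\|x/u-e\|^2+\|s/v-e\|^2\ \big|\ x\in\mathcal X-h,\ s\in\mathcal Y-h\big\}.\tag{9}$$

Suppose that $\tau^2$ is multiplied by $\alpha\in(0,1]$ while $w$ is kept fixed, as in the predictor of [9]. If $\tau$ is small compared with all $|x_i-s_i|$, the new pair is approximately

$$u^\alpha:=(u_B,\alpha u_N),\qquad v^\alpha:=(\alpha v_B,v_N),\tag{10}$$

with $B=\{i\mid x_i>s_i\}$. We adopt (10) as the definition of the *trial pair* for an arbitrary partition $(B,N)$. Its parameter is $\alpha\mu$, and we denote its decrement by $\delta(\alpha)$.

To predict $\delta(\alpha)$, let $d$ be the vector in (8) for $h=0$, and put

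$$H:=\begin{pmatrix}(I-\Pi)_{BB}&0\\0&\Pi_{NN}\end{pmatrix},\qquad f:=(e_B-d_B,\ e_N+d_N).$$

Let $\sigma_j\in[0,1]$ be the eigenvalues of $H$. Let $\hat f_j$ be the coordinates of $f$ in an orthonormal eigenbasis that respects the two blocks. We call $\pi_j:=\sqrt{\sigma_j/(1-\sigma_j)}\in[0,\infty]$ the *poles*, and define $G(\alpha)\ge0$ by

$$G(\alpha)^2:=f^T(I-H)\big(H+\alpha^2(I-H)\big)^{-1}f=\sum_{j}\frac{\hat f_j^2}{\pi_j^2+\alpha^2}.\tag{11}$$

Thus $G(\alpha)$ is nonincreasing, $\alpha G(\alpha)$ is nondecreasing, and $G(1)\le\|f\|\le2\sqrt n$ whenever $\delta\le1$. We shall see that $\delta(\alpha)$ is close to $(1-\alpha)G(\alpha)$.

The algorithm uses two procedures. Both involve $\beta:=0.08$ or the parameters fixed in Step (S.0) below.

**Short phase.** Replace the current pair by the trial pair with

$$\alpha:=\max\Big\{\frac12,\ \frac{G(1)}{G(1)+\beta}\Big\},$$

and take two Newton steps for (7) with $h=0$. Repeat this *short step*, always with the same partition, until $\mu$ has decreased by a factor of at least $Q^{15}$. The total factor is then at most $2Q^{15}$. Each short step needs $O(1)$ linear systems.

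**Long step with factor $\alpha$.** Move to the trial pair (10), and let $2h$ be the value of $\theta$ there. Set $t:=1$ and repeat the following at most $J$ times.

1. Replace $t$ by the smallest $t'\in[0,t]$ for which the decrement with right-hand side $2t'h$ is at most $1/10$.
2. Take two Newton steps for (7) with this right-hand side.

The long step *succeeds*, and ends, when a repetition with $t=0$ has been completed. Since $d$ is affine in $t'$, each repetition needs one quadratic equation and $O(1)$ linear systems. No sign conditions are imposed on $x$ and $s$.

**Algorithm 2.1** (Long-step smoothing method)

**(S.0)** *(Initialization)* Let $(w^0,\tau_0)$ have decrement at most $1/10$, and put $\mu_0:=\tau_0^2$. Choose $Q\ge20n$, $U\ge1$ and any partition. Put $J:=\lceil2C_0U\log Q\rceil$, with the absolute constant $C_0$ of Proposition 3.6. Take two Newton steps.

**(S.1)** *(Partition)* Run a short phase, leading from a pair $(u',v')$ to a pair $(u,v)$. Then put $B:=\{i\mid u_i/u_i'\ge v_i/v_i'\}$, and let $N$ be its complement.

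**(S.2)** *(Long step)* Take Newton steps until $\delta\le Q^{-6}$. Estimate each finite positive pole within a factor $n$. Let $\alpha_1\ge\dots\ge\alpha_\ell$ be the estimates that are at most $Q^{-6}$.

Call $j\in\{1,\dots,\ell\}$ successful if the long step with factor $\alpha_j$, started from the current point, succeeds. Declare $0$ successful and $\ell+1$ unsuccessful. By bisection, find a successful $j$ such that $j+1$ is unsuccessful. If $j\ge1$, accept the result of that long step.

**(S.3)** *(Short phase)* Run a short phase.

**(S.4)** *(Predictor and termination)* If $G(1)\ge\beta$, go to (S.1). Otherwise let $\alpha_*:=\inf\{\alpha>0\mid G(\alpha)\le\beta\}$.

If $\alpha_*=0$, output the solution from Lemma 3.2 (c) and STOP. Otherwise compute $\alpha\in[\alpha_*,\min\{1,n\alpha_*\}]$, move to the trial pair, take two Newton steps, and go to (S.1).

Several elements of this algorithm have been used before. Step (S.4) is a form of the trust-region step of [12, 7], and its final projection is the termination device of Ye [17]. The poles are the reciprocals of the singular values of the lifting maps in [2]. The observation that a predictor can cross a gap between singular values also comes from [2], and passing a whole straight segment at once is an idea of [7]. Homotopies in the right-hand side of (7) were studied by Hotta and Yoshise [10]. Our contribution is the budgeted long step and the accounting in the next section.

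## 3 Convergence properties

We begin with the local behaviour of Newton's method. Estimates of this kind are familiar; see [16, 8].

**Lemma 3.1** *Let a pair $(u,v)$ have decrement $\delta\le1/10$ for (7). After one Newton step the decrement is at most $2\delta^2$. Moreover, (7) has a solution, and its pair $(\bar u,\bar v)$ satisfies*

$$\delta/2\le\|\log(\bar u/u)\|\le2\delta .$$

*Proof.* The new pair has the form $u^+=u(e+d)+\eta$, $v^+=v(e-d)+\eta$. Since $u^+v^+=\mu e\ge u(e+d)\,v(e-d)$ and all factors are positive, we have $\eta\ge0$. Hence

$$u(e+d)\le u^+\le u/(e-d),\qquad v(e-d)\le v^+\le v/(e+d).$$

So $u(e+d)/u^+$ and $v(e-d)/v^+$ lie between $e-d^2$ and $e$. By (8) and (9), the new decrement is at most $\sqrt2\,\|d^2\|\le2\delta^2$.

The same inequalities give $\|\log(u^+/u)\|\le\frac{10}9\delta$. Under repeated steps, the decrement shrinks by a factor of at least five each time. The pairs therefore converge to the pair of a solution, and $\rho:=\|\log(\bar u/u)\|\le2\delta\le1/5$. Inserting $(\bar u,\bar v)$ into (9) gives $\delta\le\sqrt2(\exp\rho-1)\le2\rho$. ∎

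In particular, two Newton steps reduce a decrement of $1/10$ to less than $10^{-3}$. We next relate $G$ and the poles to the trial pairs.

**Lemma 3.2** *Fix a partition and a pair with decrement $\delta\le1/10$.*

*(a) For $0<\alpha<1$ we have $|\delta(\alpha)-(1-\alpha)G(\alpha)|\le2\delta$.*

*(b) Let $(u',v')$ be a pair with parameter $\alpha\mu$ and $e/M\le u'/u^\alpha\le Me$. Then its poles can be numbered so that $M^{-2}\pi_j\le\alpha\pi_j'\le M^2\pi_j$.*

*(c) If $G(\alpha)\le\beta$ for all $\alpha>0$, then two least squares problems yield a strictly complementary solution of (3).*

*Proof.* (a) The points of $\mathcal X$ are $x=u(e+d-(1-\alpha)g)$ with $g\in\hat W$. For these,

$$x/u^\alpha-e=d+(1-\alpha)\big(-g_B,\ (f_N-g_N)/\alpha\big).$$

The possible vectors $y=g_N$ form the range of $\Pi_{NN}$. For such a $y$, the least value of $\|g\|^2$ is $y^T\Pi_{NN}^{+}y$, where $\Pi_{NN}^+$ is the pseudoinverse. In eigencoordinates this gives

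$$\min\{\|g_B\|^2\mid g\in\hat W,\ g_N=y\}=\sum_{\pi_j>0}\hat y_j^2/\pi_j^2.\tag{12}$$

Minimizing over each $\hat y_j$ separately shows that the least value of $\|g_B\|^2+\|f_N-g_N\|^2/\alpha^2$ is the part of the sum (11) belonging to the block $N$.

The same computation for $s=v(e-d-(1-\alpha)g')$ with $g'\in\hat W^\perp$ gives the part belonging to $B$. Now (9) and the triangle inequality prove (a), with error at most $\sqrt2\,\delta$.

(b) By (12), the numbers $\pi_j^{-2}$ with $\pi_j>0$ in the block $N$ are the eigenvalues of the quadratic form

$$y\mapsto\min\{\|g_B/u_B\|^2\mid g\in W,\ g_N=y\}$$

relative to $\|y/u_N\|^2$, on the space $\{g_N\mid g\in W\}$. Passing to $u'$ multiplies the first form by a factor in $[M^{-2},M^2]$, and the second by $\alpha^{-2}$ times such a factor. The Courant–Fischer theorem gives the claim. The block $B$ is treated in the same way, using $v$ and $W^\perp$.

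(c) By (11), $\hat f_j=0$ whenever $\pi_j=0$, and $\sum_{\pi_j>0}\hat f_j^2/\pi_j^2\le\beta^2$. By (12) and its dual version, there are $g\in\hat W$ and $g'\in\hat W^\perp$ with

$$g_N=f_N,\qquad g_B'=f_B,\qquad\|g_B\|\le\beta,\qquad\|g'_N\|\le\beta .$$

Then $x:=u(e+d-g)\in\mathcal X$ and $s:=v(e-d-g')\in\mathcal Y$ satisfy $x_B>0$, $x_N=0$, $s_B=0$ and $s_N>0$. ∎

**Lemma 3.3** *Algorithm 2.1 is well-defined. The decrement is at most $10^{-3}$ before and after each short step, and at the beginning of each of (S.1)–(S.4). The estimates in (S.2), and the test and the number $\alpha$ in (S.4), can be computed with $O(n^3)$ operations.*

*Proof.* In a short step, $(1-\alpha)G(\alpha)\le(1-\alpha)G(1)/\alpha\le\beta$. In (S.4), $G(\alpha)\le\beta$. In both cases Lemma 3.2 (a) gives $\delta(\alpha)\le0.082$, so Lemma 3.1 applies. It applies in a long step by construction. The bound on the decrement follows by induction. Short phases are finite because $G(1)\le2\sqrt n$.

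Now let a nonzero polynomial of degree at most $n$ with only real roots be given by its coefficients. One Graeffe step yields the elementary symmetric functions $E_j$ of the squares $r_1\ge r_2\ge\dots$ of its nonzero roots. We claim that

$$r_j/n\le E_j/E_{j-1}\le n\,r_j.\tag{13}$$

For the first inequality, extend each set of $j-1$ indices by an unused index from $\{1,\dots,j\}$. For the second, delete the largest index from each set of $j$ indices. In both cases no set is obtained more than $n$ times, which proves (13).

The polynomial $q(\xi):=\det(H+\xi(I-H))$ has the roots $-\pi_j^2$ with $\pi_j<\infty$. So (13) estimates the finite positive poles within a factor $n^{1/4}$. If $G(1)<\beta$, consider also

$$p(\xi):=\det\big(H+\xi(I-H)-\beta^{-2}ff^T(I-H)\big)=q(\xi)\Big(1-\beta^{-2}\sum_j\frac{\hat f_j^2}{\pi_j^2+\xi}\Big).$$

The sum either vanishes identically or is nonreal at every nonreal $\xi$. Hence $p$ has only real roots.

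We have $\alpha_*=0$ if and only if the lowest nonzero coefficient of $p$ is positive. Otherwise $\alpha_*^2$ is a root of $p$, and (13) produces at most $n$ numbers, one of which is within a factor $n^{1/4}$ of $\alpha_*$. Multiply these numbers by $\sqrt n$, add $1$ to the list, and take the smallest entry $\alpha$ with $p(\alpha^2)\ge0$.

Both matrix pencils are nonsingular at $\xi=1$. Their determinants are therefore obtained from characteristic polynomials in $O(n^3)$ operations. ∎

We now introduce the potential. For a partition $(B,N)$, put

$$z(\mu):=(x_B(\mu),s_N(\mu)),\qquad\Psi_B(\mu):=\sum_i\log z_i(\mu).$$

We also write $\psi(y):=\exp y-1-y$, and note that $\psi(y)\ge\min\{y^2,1\}/3$.

**Lemma 3.4** *For every partition, $0<\alpha<1$ and $y:=\log(z(\alpha\mu)/z(\mu))$,*

$$\Psi_B(\mu)-\Psi_B(\alpha\mu)=\frac1{1-\alpha}\sum_i\big(\psi(y_i)+\alpha\psi(-y_i)\big)\ge0.$$

*Moreover, $x(\alpha\mu)\le2n\,x(\mu)$ and $s(\alpha\mu)\le2n\,s(\mu)$.*

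*Proof.* Apply (6) to the two central points and divide by $\mu$. This gives

$$\sum_i\Big(\frac{x_i(\alpha\mu)}{x_i(\mu)}+\frac{s_i(\alpha\mu)}{s_i(\mu)}\Big)=\sum_i\big(\exp y_i+\alpha\exp(-y_i)\big)=n(1+\alpha).\tag{14}$$

The last assertion follows at once. Also, (14) says that $\sum_i(\psi(y_i)+\alpha\psi(-y_i))=-(1-\alpha)\sum_iy_i$, which is the identity. ∎

The next two results show that both procedures cost about the square root of the potential decrease.

**Lemma 3.5** *Let $\Psi_B$ decrease by $D$ during a short phase with partition $(B,N)$. Then the phase has $O(\log Q+\sqrt{D\log Q})$ steps.*

*Proof.* There are $O(\log Q)$ steps with $\alpha=1/2$. In any other step,

$$(1-\alpha)G(\alpha)\ge(1-\alpha)G(1)=\alpha\beta\ge0.04,$$

so $\delta(\alpha)\ge0.038$. By Lemma 3.1,

$$\|\log(x(\alpha\mu)/u^\alpha)\|\ge0.019,\qquad\|\log(x(\mu)/u)\|\le0.002.$$

The difference of these two vectors is $(y_B,-y_N)$, with $y$ as in Lemma 3.4. Hence $\|y\|\ge0.017$, and the step lowers $\Psi_B$ by at least $c_1/(1-\alpha)$ for an absolute constant $c_1>0$.

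If there are $k$ such steps, the Cauchy–Schwarz inequality gives

$$k^2\le\sum(1-\alpha)\cdot\sum\frac1{1-\alpha}\le\log(2Q^{15})\,\frac D{c_1}.\qquad∎$$

In the following proposition, the bound does not depend on how small $\alpha$ is. The passage from an integral of squared speeds to a length is standard in the Riemannian analysis of central paths; see, e.g., [13].

**Proposition 3.6** *There is an absolute constant $C_0$ with the following property. Put $\gamma:=Q^{-6}$. Let the current pair have parameter $\mu$ and decrement at most $\gamma$, and let $\alpha\le\gamma$. Suppose that each $z_i$ varies by a factor of at most $Q$ on $[\gamma\alpha\mu,\mu]$, and put $D:=\Psi_B(\mu)-\Psi_B(\gamma\alpha\mu)$. Then the long step with factor $\alpha$ needs at most $C_0\sqrt{1+D}\,\log Q$ repetitions to succeed.*

*Proof.* Let $(u(t),v(t))$ be the pair of the exact solution for the right-hand side $2th$. Its existence is shown below.

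In each repetition except the last, the current pair has decrement at most $10^{-3}$ for the old value $t$, and exactly $1/10$ for the new value $t'$. Lemma 3.1 gives $\|\log(u(t')/u(t))\|\ge0.048$. It therefore suffices to prove

$$\int_0^1\|\dot u/u\|\,dt=O\big(\sqrt{1+D}\,\log Q\big).\tag{15}$$

*Scaling.* Divide all primal vectors by $u^\alpha$ and all dual vectors by $v^\alpha$. This preserves (15) and the orthogonality of the two subspaces, which we still call $W$ and $W^\perp$. Now $u(t)v(t)=e$ and $u(1)=v(1)=e$.

Mark the scaled central points at $\mu$, $\alpha\mu$ and $\gamma\alpha\mu$ by the superscripts hi, mid and lo. By Lemma 3.1, up to componentwise factors $1+O(\gamma)$,

$$x^{\rm hi}=(e_B,e_N/\alpha),\qquad s^{\rm hi}=(e_B/\alpha,e_N).$$

By assumption, the entries of $x^{\rm mid}$, $s^{\rm mid}$ and $\zeta:=(x_B^{\rm lo},s_N^{\rm lo})$ lie in $[1/(2Q),2Q]$. From (14) and the definition of $D$ we get

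$$\sum_i\zeta_i=n+O(1),\qquad-\sum_i\log\zeta_i=D+O(1).\tag{16}$$

*A priori bounds.* The positive vectors $\bar x:=(1-t)x^{\rm mid}+te$ and $\bar s:=(1-t)s^{\rm mid}+te$ lie in the shifted spaces belonging to $t$. So $(u(t),v(t))$ exists, and it is smooth in $t$ by the implicit function theorem.

For each $i$, one of $\bar x_i,\bar s_i$ is at most $1$. Thus (6), applied to the shifted spaces, gives $u^T\bar s+\bar x^Tv=n+\bar x^T\bar s\le3nQ$. Since $\bar x,\bar s\ge e/(2Q)$, all entries of $u(t)$ and $v(t)$ are at most $6nQ^2\le Q^3$.

*The shifts.* Define

$$g:=\alpha(x^{\rm hi}-x^{\rm lo})\in W,\qquad a:=e-x^{\rm lo}-g,$$

$$g':=\alpha(s^{\rm hi}-s^{\rm lo})\in W^\perp,\qquad a':=e-s^{\rm lo}-g'.$$

The shifted spaces depend affinely on $t$. They contain $x^{\rm lo}$ and $s^{\rm lo}$ for $t=0$, and $e$ for $t=1$. Hence

$$u(t)-x^{\rm lo}-ta\in W,\qquad v(t)-s^{\rm lo}-ta'\in W^\perp.\tag{17}$$

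Up to errors $O(Q\gamma)$ in each entry,

$$\begin{aligned}x^{\rm lo}&=(\zeta_B,0),&g&=(0,e_N),&a&=(e_B-\zeta_B,0),\\ s^{\rm lo}&=(0,\zeta_N),&g'&=(e_B,0),&a'&=(0,e_N-\zeta_N).\end{aligned}$$

In an inner product with a vector whose entries are $O(Q^3)$, these errors contribute $O(nQ^4\gamma)=O(1)$.

*Three orthogonality relations.* Put $\chi:=(u_B(t),v_N(t))$ and $F(t):=a^Tv(t)+a'^Tu(t)$.

First, the two vectors in (17) are orthogonal to $g'$ and $g$, respectively. Adding these two relations and using (16), we obtain

$$\sum_i\chi_i=\sum_i\big(\zeta_i+t(1-\zeta_i)\big)+O(1)=n+O(1).$$

Second, the two vectors in (17) are orthogonal to each other, and $(x^{\rm lo}+ta)^T(s^{\rm lo}+ta')=O(1)$. Using $\log\xi\le\xi-1$ twice, we get

$$\begin{aligned}tF(t)&=\sum_i(1-\zeta_i/\chi_i)+O(1)\le\sum_i\log(\chi_i/\zeta_i)+O(1)\\&\le\sum_i(\chi_i-1)+D+O(1)=D+O(1).\end{aligned}\tag{18}$$

In addition, $F(1)=\sum_i(1-\zeta_i)+O(1)=O(1)$.

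Third, differentiating (17) shows that $\dot u-a$ is orthogonal to $\dot v-a'$. Since $\dot v/v=-\dot u/u$, this means

$$\|\dot u/u\|^2=-\dot F+a^Ta'=-\dot F+O(1).\tag{19}$$

*The length.* By (18) and (19),

$$\int_t^1\|\dot u/u\|^2\le\frac{D+O(1)}t .$$

By the Cauchy–Schwarz inequality, each interval $[t,2t]\subset(0,1]$ therefore contributes $O(\sqrt{1+D})$ to (15). We can cover $[Q^{-5},1]$ by $O(\log Q)$ such intervals.

Finally, $|\dot F|=O(\sqrt n\,Q^4)\,\|\dot u/u\|$, so (19) gives $\|\dot u/u\|=O(Q^5)$. Thus $[0,Q^{-5}]$ contributes $O(1)$. This proves (15). ∎

For the rest of the section, fix any $Q$-subdivision of $(0,\mu_0]$. On each of the $S$ intervals of the common refinement, the labels define a partition in which $B$ is the set of primal indices. Given an interval $I$, cut it at the break points, and let $\mathcal E(I)$ be the sum of the decreases of the corresponding potentials $\Psi_B$ over the parts.

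By Lemma 3.4, $\mathcal E$ is nonnegative and additive. The terms belonging to an index $i$ telescope on each of its own $|Z_i|+1$ intervals, and there they sum to at most $\log Q$. Consequently,

$$\mathcal E\big((0,\mu_0]\big)\le P\log Q.\tag{20}$$

An *iteration* is one pass through (S.1)–(S.4). If iteration $k$ does not stop, let $I_k$ be the closed interval of values of $\mu$ from the start of iteration $k$ to the end of (S.1) in iteration $k+1$.

**Lemma 3.7** *Either $I_k$ contains a break point, or $\mathcal E(I_k)>U^2$.*

*Proof.* Suppose that neither holds. In (S.1), a primal index has $u_i/u_i'\ge1/(2Q)$ and $v_i/v_i'\le2Q^{-14}$. A dual index has the same bounds with $u$ and $v$ exchanged. So (S.1) finds the partition given by the labels on $I_k$.

Let $\bar\mu$ be the parameter at the start of (S.2). Let $\omega_1\bar\mu,\dots,\omega_4\bar\mu$ be the parameters after (S.2), (S.3), (S.4) and the next (S.1). Then

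$$\omega_2\le Q^{-15}\omega_1,\qquad\omega_4\le Q^{-15}\omega_3.\tag{21}$$

Every $\alpha_j\ge Q^6\omega_4$ satisfies the assumptions of Proposition 3.6 with $D\le U^2$. By the choice of $J$, its long step succeeds. The outcome of the bisection therefore shows that every estimate is either less than $Q^6\omega_4$ or at least $\min\{\omega_1,Q^{-6}\}\ge Q^{-6}\omega_1$. Thus every pole in (S.2) is at most $Q^7\omega_4$ or at least $Q^{-7}\omega_1$.

Put $\omega:=\omega_4/\omega_2\le Q^{-15}$. Apply Lemma 3.2 (b) with $\alpha=\omega_2$ and $M=2Q$. Together with (21), it shows that each pole in (S.4) is at most $Q^{10}\omega$ or at least $Q^5$.

From now on, $G$ and the trial pairs refer to (S.4). The central point at $\omega_4\bar\mu$ is componentwise within a factor $2Q$ of the trial pair with factor $\omega$. By (9), $\delta(\omega)\le2Q\sqrt{2n}$, and Lemma 3.2 (a) gives $G(\omega)\le Q^2$.

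Let $\alpha:=Q^{13}\omega<1$. Splitting (11) into large and small poles yields

$$G(\alpha)^2\le\frac{4n}{Q^{10}}+\frac{2Q^{20}\omega^2}{\alpha^2}\,G(\omega)^2\le\frac{4n}{Q^{10}}+\frac2{Q^2}<\beta^2 .$$

Hence $G(1)<\beta$ and $\alpha_*\le Q^{13}\omega$. The predictor is therefore taken, and $\omega_3/\omega_2\le nQ^{13}\omega$. This gives $\omega_3\le Q^{14}\omega_4$, contradicting (21). ∎

We can now state the main result.

**Theorem 3.8** *Assume that (3) has a strictly feasible point and that the starting point has decrement at most $1/10$. Let $Q\ge20n$ and $U\ge1$, and let $S$ and $P$ belong to any $Q$-subdivision of $(0,\mu_0]$. Then Algorithm 2.1 stops with a strictly complementary solution after at most $2S+2P\log Q/U^2$ iterations. It solves*

$$O\Big(\Big(US+\frac{P\log Q}U\Big)\log n\,\log Q\Big)$$

*linear systems. Besides forming and solving these, it performs $O(1)$ auxiliary computations of cost $O(n^3)$ per iteration.*

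*Proof.* Each number lies in at most two of the intervals $I_k$. There are $S-1$ distinct break points, so Lemma 3.7 and (20) give the stated bound on the number $K$ of iterations. The algorithm can only stop in (S.4), where Lemma 3.2 (c) applies. The auxiliary computations are those of Lemmas 3.2 (c) and 3.3.

Outside the short phases, an iteration contains $O(\log\log Q)$ Newton steps and $O(\log n)$ long steps. It thus solves $O(U\log n\log Q)$ linear systems there.

Next we show that the decreases $D$ in Lemma 3.5 add up to $O(P\log Q)$ over all short phases. By the last assertion of Lemma 3.4 and $x_is_i=\mu$, a single index contributes at most $\log(4nQ^{15})=O(\log Q)$ to $D$. The very first phase therefore has $D=O(n\log Q)=O(P\log Q)$.

Any other phase runs over an interval $I\subseteq I_k$ and uses the partition computed in iteration $k$. There are two kinds of indices.

- An index without a break point in $I_k$ is classified according to its label, as in the proof of Lemma 3.7. It contributes equally to $D$ and to $\mathcal E(I)$.
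- An index with $\nu\ge1$ break points in $I_k$ contributes at most $O(\log Q)$ to $D$, and at least $-(\nu+1)\log Q$ to $\mathcal E(I)$.

For the last iteration, we let $I_k$ end at the final value of $\mu$. It follows that

$$D\le\mathcal E(I)+O(\log Q)\sum_i|Z_i\cap I_k| .$$

The intervals $I$ do not overlap, each $I_k$ is used for at most two phases, and each break point lies in at most two of the $I_k$. With (20), this proves that the sum of all $D$ is $O(P\log Q)$.

There are $2K$ short phases. By Lemma 3.5 and the Cauchy–Schwarz inequality, they solve $O((K+\sqrt{KP})\log Q)$ linear systems in total. Since $\sqrt{KP}\le UK+P/U$ and $UK=O(US+P\log Q/U)$, the theorem follows. ∎

The best value of $U$ need not be known in advance.

**Corollary 3.9** *Under the assumptions of Theorem 3.8, run Algorithm 2.1 for the values $U=2^r\sqrt{\log Q}$, $0\le r\le\lceil\log_2\sqrt n\rceil$, letting the runs take turns after each linear system. Then a strictly complementary solution is found after*

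$$O\big(\sqrt{SP}\,\log^2n\,\log^{3/2}Q\big)$$

*linear systems. If $Q$ is polynomial in $n$, this is (5).*

*Proof.* Since $1\le P/S\le n$, one of the $O(\log n)$ values of $U$ is within a factor two of $\sqrt{P\log Q/S}$. Apply Theorem 3.8 to that run. ∎

## 4 Consequences and an example

In this section, *the method* is that of Corollary 3.9 with $Q:=64n^5$. We continue to assume strict feasibility and a starting point with decrement at most $1/10$.

**Corollary 4.1** *The method solves $O(\log^{7/2}n\,\sum_iL_i)$ linear systems.*

*Proof.* We use the following inequalities from [2]; see also [6, Lemma 1.4]:

$$x_i^{\max}(n\mu)/(2n)\le x_i(\mu)\le x_i^{\max}(n\mu).$$

Take a function that attains $L_i$, restrict it to $[0,n\mu_0]$, and replace each piece by the chord of $x_i^{\max}$ over the same interval. The chord still lies between $x_i^{\max}/2$ and $x_i^{\max}$. It has the form $a_0+a_1g$ with $a_0,a_1\ge0$, because $x_i^{\max}$ is nonnegative, nondecreasing and concave.

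Where $a_1n\mu\le a_0$, the value $x_i(\mu)$ varies by a factor of at most $8n$. On the rest of the piece, the same holds for $s_i(\mu)=\mu/x_i(\mu)$. This gives a $Q$-subdivision with $S\le P\le2\sum_iL_i$. ∎

Thus the method needs only polylogarithmically many linear systems per piece of the $n$ shadow vertex paths in [2]. Every iteration bound derived from (4) improves accordingly, including the one for generalized flows [5]. Here is a simple case.

**Corollary 4.2** *Let the feasible set of (1) be bounded, and let all nonzero entries of its vertices lie in $[\gamma_1,\gamma_2]$. Then, for every $c$, the method solves*

$$O\big(n\,(1+\log(\gamma_2/\gamma_1))\log^{7/2}n\big)$$

*linear systems.*

*Proof.* The function $x_i^{\max}$ is affine up to its first kink. Its value there is a nonzero entry of a vertex, and hence at least $\gamma_1$. Afterwards it stays in $[\gamma_1,\gamma_2]$. Interpolating at the points where it doubles gives $L_i=O(1+\log(\gamma_2/\gamma_1))$. ∎

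For polytopes in the form (1) with $0/1$ vertices, this bound is nearly linear in $n$. For a Markov decision problem with $m$ states, $n$ actions, discount factor $\vartheta$ and $b=e$, one can take $\gamma_2/\gamma_1=m/(1-\vartheta)$. The corresponding interior-point bounds, from (4) or from Ye [18], have $n^{3/2}$ in place of $n$, apart from logarithms.

**Corollary 4.3** *Suppose that a polygonal curve with $T$ segments lies in the wide neighbourhood*

$$\{(x,s)\in\mathcal X\times\mathcal Y\mid x,s\ge0,\ \ x_is_i\ge x^Ts/n^2\text{ for all }i\}$$

*and leads from a point with $x^Ts\ge n\mu_0$ to a solution. Then the method solves $O(\sqrt n\,T\log^{7/2}n)$ linear systems.*

*Proof.* This is the polarization argument of [2]. The normalized gap $x^Ts/n$ is affine on $\mathcal X\times\mathcal Y$. Use its values in $(0,\mu_0)$ at the vertices of the curve as break points for all indices. Then $S\le T$ and $P\le nT$, and each resulting interval is covered by the gaps on a single segment.

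Let $\mu_-<\mu_+$ belong to such an interval, and put

$$\xi:=x_i(\mu_-)/x_i(\mu_+),\qquad\xi':=s_i(\mu_-)/s_i(\mu_+),\qquad t:=1/(16n^3).$$

By (6), a nonnegative point with normalized gap $\mu$ is at most $2n(x(\mu),s(\mu))$. Combine the points of the segment with gaps $\mu_+$ and $\mu_-$, using the weights $t$ and $1-t$. The neighbourhood condition gives

$$t\mu_+/n\le4n^2\mu_+(t+\xi)(t+\xi').$$

This says $4t^2\le(t+\xi)(t+\xi')$, so $\max\{\xi,\xi'\}\ge t$. By the last assertion of Lemma 3.4, $x_i$ or $s_i$ varies by a factor of at most $4n^2/t=Q$ on $[\mu_-,\mu_+]$. For the interval ending at zero, one of the two alternatives holds for arbitrarily small $\mu_-$. We thus have a $Q$-subdivision, and Corollary 3.9 applies. ∎

Finally, we show that (5) cannot be attained inside a narrow neighbourhood of the central path.

**Proposition 4.4** *For $n=4k$, there is a strictly feasible linear program with a $2$-subdivision of $(0,1]$ for which $S=1$ and $P=n$. From $\mu_0=1$, the method solves it with $O(\sqrt n\log^{7/2}n)$ linear systems. However, every feasible polygonal curve from normalized gap $1$ to a solution has at least $n/4$ segments if it satisfies $\|xs/\mu-e\|\le1/25$ wherever $\mu:=x^Ts/n>0$.*

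*Proof.* Put $\varepsilon_j:=10^{-5j}$ and minimize $\sum_{j=1}^k(y_j+y_j')$ subject to

$$a_j+a_j'=3,\qquad y_j-y_j'=\varepsilon_j(a_j-1),\qquad a_j,a_j',y_j,y_j'\ge0 .$$

Both this program and its dual are strictly feasible. Fix $j$, drop the index, and put $t:=\mu/\varepsilon$. The dual slacks of $y$ and $y'$ are $1-\lambda$ and $1+\lambda$, where $\lambda$ is the multiplier of the second equation. On the central path,

$$\lambda=t\Big(\frac1a-\frac1{3-a}\Big),\qquad a-1=\frac{2t\lambda}{1-\lambda^2}.$$

Comparing signs gives $1<a<3/2$. It follows that $0<\lambda<\min\{t/2,1/(4t)\}$, and hence $\lambda^2<1/8$. So $a$, $a'$, $1-\lambda$ and $1+\lambda$ vary by factors less than two, which proves the first two assertions.

The same equations give $a<1.02$ for $t=1/10$ and $a>1.49$ for $t=10$. For a point of the narrow neighbourhood, the pair $(x,\mu e/x)$ has decrement at most $1/25$ by (9). By Lemma 3.1, such a point has $a\le1.11$ if $\mu=\varepsilon/10$, and $a\ge1.37$ if $\mu=10\varepsilon$.

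Suppose that one segment covered all gaps in $[\varepsilon/10,1000\varepsilon]$. On it, $a$ would be an affine function of $\mu$ and would exceed $3$ at $\mu=1000\varepsilon$, which is infeasible. Hence each of the $k$ disjoint intervals $[\varepsilon_j/10,1000\varepsilon_j]$ contains the gap of a vertex. ∎

## 5 Concluding remarks

For strictly feasible linear programs with a nearly central starting point, we have obtained a smoothing-type method that ends at a strictly complementary solution. No assumption is made on degeneracy or on the behaviour of the iterates. Up to logarithms, the number of linear systems is at most the geometric mean of $S$ and $P$.

The result has three limitations. First, $S$ and $P$ can be exponential in $n$ [1], so the method is not claimed to be strongly polynomial in general. Second, we assume a starting point, as in [2]. If it is produced through auxiliary programs, as in [6], the bounds refer to those programs. Third, the constants were chosen to simplify the proofs, and we report no numerical experiments.

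The particular smoothing function enters only through (8) and Lemma 3.1, so the pairs may also be read as iterates of an infeasible interior-point method. It would be useful to know whether the steps of Algorithm 2.1 can be selected without characteristic polynomials, using only the factorizations that a practical code already computes.
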